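\documentclass[11pt]{article}

\title{The memory cost of asynchronous iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage[sort,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\newterm}[1]{\emph{#1}}
\newcommand{\set}[1]{\ensuremath{\left\{#1\right\}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}

\begin{document}

\maketitle

\begin{abstract}
An iteration that converges when its processors are synchronized may need
extra state in order to converge when they are not. We prove worst-case
lower bounds on this state, for iterations in which $k$ processors hold $s$
bits each, may all read one another, and reach a unique fixed point in $T$
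synchronous steps. The asynchronous version must converge from every initial
history. Each of its processors may use its own component of the original
iteration only as a subroutine, with no more calls per update than it is
allowed states, but may encode data in any way.

If every read can be delayed, as in the theory of nested boxes and ultrametric
contractions, then $\Theta(s\min(k,T))$ bits per processor are necessary and
sufficient. If processors read their own state without delay, then
$O(s\log T)$ bits suffice, and $\Omega(s\log T/\log\log T)$ bits are necessary
for convergence in $R$ rounds whenever $k\ge(RT)^3$.
\end{abstract}

\clearpage

\section{Introduction}
\label{sec:intro}

The classical theorems on asynchronous iterations say which iterations
tolerate arbitrary delays as they stand. Their state space must be covered
by nested boxes, which the iteration maps inward.
Gurney~\cite{Gurney17} recast these boxes as the balls of a product
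ultrametric, and took the number of factors as the measure of how many
independent processors can be used. Many convergent iterations have no such
structure. Anyone who wants to run one of them asynchronously has to change
it, by adding counters, copies of old values or other state. This paper asks
how much must be added.

Two remedies are always available. Each processor can store its part of the
whole synchronous run, or each can store the whole state vector. We show
that, in the model of the box theorem, no general method that uses the
iteration as a subroutine improves on the better of these by more than a
constant factor. In particular, when there are at least as many steps as
processors, the method must give some processor room for a constant fraction
of the entire state.

That model allows a processor to receive a stale copy of its own value.
If we forbid this, then logarithmically many checkpoints suffice, so the
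overhead forced by the ultrametric method can be exponentially larger than
necessary. Our second lower bound shows that the checkpoints cannot be
avoided. When the number of processors is polynomially larger than the
synchronous and asynchronous convergence times, the overhead is logarithmic
up to a doubly logarithmic factor. Bounded sequence numbers, hashing and
erasure coding cannot make it constant. The proof uses a different
ultrametric, whose balls are boxes but which need not be a product.

Both lower bounds concern recovery from an arbitrary initial history, and
iterations in which every processor may read every other. Neither places any
restriction on how data is represented.

\section{Background}
\label{sec:background}

This section fixes the execution model (Section~\ref{ssec:async}), defines the
cost to be measured and reviews what is known about it
(Section~\ref{ssec:trans}), and lists the facts about description length that
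we use (Section~\ref{ssec:kolm}). Logarithms are binary unless written $\ln$.

\subsection{Asynchronous iterations}
\label{ssec:async}

Let $Y=Y_1\times\cdots\times Y_k$ be finite, and let $\tau:Y\to Y$ have
components $\tau_i:Y\to Y_i$. Points of $Y$ are \newterm{configurations}.
A \newterm{box} is a set $B=B_1\times\cdots\times B_k$ with $B_i\subseteq Y_i$.

\begin{definition}
An \newterm{execution} of $\tau$ begins with an arbitrary finite
\newterm{history} $y(-h),\dots,y(0)$, and continues for $t>0$ by
\[
 y_i(t)=\begin{cases}
   \tau_i\bigl(y_1(\beta(t,i,1)),\dots,y_k(\beta(t,i,k))\bigr) & i\in\alpha(t)\\
   y_i(t-1) & i\notin\alpha(t).
 \end{cases}
\]
Each $i$ must lie in infinitely many of the sets $\alpha(t)$, and the times
$\beta(t,i,j)\in[-h,t-1]$ must tend to infinity with $t$.
The execution is \newterm{self-aware} if $\beta(t,i,i)=t-1$ always.
It \newterm{converges} if it is eventually constant, in which case its limit
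is a fixed point.
\end{definition}

The history represents messages already in flight. These may be left over
from a fault, or from an earlier version of the problem, as happens in
routing~\cite{DaggittGriffin22}. The nested box
condition~\cite{Bertsekas83,UresinDubois90}, with outermost box $Y$, gives
convergence from every history and does not need self-awareness.

\begin{definition}
Times $0=t_0<t_1<\cdots$ divide an execution into \newterm{rounds}
$(t_{r-1},t_r]$ if every processor updates in every round, and updates in
round $r\ge2$ read only from times in rounds $r-1$ and $r$.
The execution \newterm{converges in $R$ rounds} if, for every such division,
it is constant from time $t_R$ onward.
\end{definition}

Every execution has such a division, obtained by taking each $t_r$ large
enough in turn.

\subsection{Translations}
\label{ssec:trans}

Let $Q=\set{0,1}^s$, with $s\ge1$ and $k\ge2$. Call $\sigma:Q^k\to Q^k$ a
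\newterm{$T$-step iteration} if $\sigma^T$ is constant. Its value is then the
unique fixed point of $\sigma$.

\begin{definition}
A \newterm{translation} of \newterm{width} $m$, for given $k$, $s$ and $T$,
consists of the following for each processor $i$:
\begin{itemize}
\item a set of states $Y_i\subseteq\set{0,1}^m$, and an output map
      $\pi_i:Y_i\to Q$;
\item a deterministic procedure that computes $\tau_i(y)\in Y_i$ from
      $y\in Y$, making at most $2^m$ queries to a given function
      $\sigma_i:Q^k\to Q$.
\end{itemize}
It is \newterm{correct} for a class of executions if, for every $T$-step
iteration $\sigma$, each execution of $\tau$ in that class converges to some
$y$ such that $\pi(y)=(\pi_1(y_1),\dots,\pi_k(y_k))$ is the fixed point of
$\sigma$.
\end{definition}

Processor $i$ has access only to $\sigma_i$, just as a router knows only its
own policy. Without a restriction of this kind, the answer could be built
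into $\tau$. The limit on queries is generous: the constructions in
Section~\ref{sec:upper} make at most $T$ per update. There is no charge for
the values read during an update, or for working space. Constant maps
$\sigma$ show that a correct translation has $m\ge s$.

The closest earlier work is on self-stabilizing compilers. The rollback
compiler of Awerbuch and Varghese~\cite{AwerbuchVarghese91} stores the entire
run, and so multiplies space by $T$; a recent refinement has the same
overhead~\cite{Devismes23}. Their resynchronizer avoids this factor, but
relies on links of bounded capacity. Without such a bound, token passing
cannot be stabilized with bounded configurations~\cite{DolevIsraeliMoran97}.
That result does not apply to finding a fixed point, and particular tasks of
the latter kind do have economical solutions~\cite{BlinDurandTixeuil20}.

The standard space lower bounds for reaching a fixed point measure the size
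of a certificate that the processors can
check~\cite{DolevGoudaSchneider99,BlinFraigniaudPattShamir14}. They give
nothing beyond $s$ here, since the fixed point of $\sigma$ is its own
certificate. We know of no earlier lower bound showing that delays force a
growing multiplicative overhead in this setting.

\subsection{Description length}
\label{ssec:kolm}

Write $K(x\mid w)$ for the prefix Kolmogorov complexity of $x$ given $w$.
We use the following standard facts~\cite{LiVitanyi}.
\begin{enumerate}
\item[(K1)] Strings of length $\ell$ have $K(x\mid w)\le\ell+O(\log\ell)$, and
 for each $w$ at least one has $K(x\mid w)\ge\ell$.
\item[(K2)] $K(x,x'\mid w)=K(x\mid w)+K(x'\mid x,w)$, up to an error
 logarithmic in the lengths of $x$ and $x'$.
\item[(K3)] Let $z$ be the output of a fixed randomized algorithm on input $w$.
 For every $x$, both $\Pr[z=x]$ and $\EE\,2^{-K(x\mid z)}$ are
 $O(2^{-K(x\mid w)})$, where runs that do not halt contribute zero.
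 If the algorithm halts almost surely, Jensen's inequality gives
 $\EE\,K(x\mid z)\ge K(x\mid w)-O(1)$.
\end{enumerate}
The two bounds in (K3) are instances of Levin's coding theorem, since both
quantities are lower semicomputable semimeasures in $x$.

\section{The main results}
\label{sec:main}

We prove one lower bound for each class of executions. In both,
$\varepsilon>0$ is an absolute constant.

\begin{theorem}\label{thm:all}
A translation that is correct for all executions has width at least
$\varepsilon s\min(k,T)$.
\end{theorem}

\begin{theorem}\label{thm:aware}
Let $T\ge4$, $R\ge1$ and $k\ge(RT)^3$. Suppose that a translation is correct
for self-aware executions, and that these converge in $R$ rounds for every
$T$-step iteration. Then its width is at least
\[
   \varepsilon s\,\frac{\log T}{\log\log T}.
\]
\end{theorem}

The two proofs are independent. In each, $m$ is the width, and $N=k2^m$
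bounds both $\sum_i|Y_i|$ and the number of queries made in computing
$\tau(y)$.

\subsection{Arbitrary executions}
\label{ssec:all}

We first observe that the fixed point of a convergent iteration can be found
by elimination. Start with the box $B=Y$. While there is a pair $(i,a)$ with
$a\in B_i\setminus\tau_i(B)$, take the first such pair in a fixed order, and
delete $a$ from $B_i$. Call the resulting list the
\newterm{deletion sequence} of $\tau$. The next lemma is a form of the
necessity half of the box theorem~\cite{UresinDubois90}.

\begin{lemma}\label{lem:delete}
Every fixed point of $\tau$ lies in the final box. If all executions of $\tau$
converge, then the final box is a single point.
\end{lemma}
\begin{proof}
If a fixed point $y$ lies in $B$, then $y_i\in\tau_i(B)$ for all $i$, so none
of its coordinates is deleted. If all executions converge then there is a
fixed point, so the final box $B$ is nonempty. It satisfies
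$B_i\subseteq\tau_i(B)$ for all $i$. Take a history containing all of $B$.
In each round, let each processor $i$ write every value of $B_i$ in turn,
reading suitable values from the previous round or the history. This
execution converges only if $B$ is a point.
\end{proof}

Our hard iterations compute an inner product, and use a set intersection to
recognize the answer. We will plant a second, false answer. The deletion
sequence is too short to notice it, and a single configuration is too small
to tell it from the true one.

Suppose that $m<\varepsilon s\mu$, where $\mu=\min(k,T)$. Since $m\ge s$, we
have $\mu>1/\varepsilon$. Let $\ell=\lfloor\mu/5\rfloor$, and let $\FF$ be the
field of order $q=2^{\lfloor ks/8\rfloor}$. For small enough $\varepsilon$,
\begin{equation}\label{eq:sizes}
   4\ell+4\le T,\qquad N\le q^{1/10},\qquad |Y|^2\le2^{2km}\le q^{\ell/4}.
\end{equation}
In this subsection, $o(1)$ denotes a quantity that tends to zero with
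$\varepsilon$.

Split the processors into two groups, of sizes $\lfloor k/2\rfloor$ and
$\lceil k/2\rceil$. The first jointly encodes a triple $(t,p,c)$ and the
second a pair $(t,p)$, with $0\le t\le\ell$ and $p,c\in\FF$. There is room for
these, and unused codes are read as zero tuples. Given $\va,\vb\in\FF^\ell$
and $U,V\subseteq\FF$, put $\sigma(x,x')=(f(x'),g(x))$, where
\[
 f(t,p)=\begin{cases}(t,p,\va_{t+1})&t<\ell\\
                     (t,p,\mathbf 1_{p\in U})&t=\ell\end{cases}
 \qquad
 g(t,p,c)=\begin{cases}(t+1,\,p+c\,\vb_{t+1})&t<\ell\\
                       (t,p)&t=\ell,\ c=1,\ p\in V\\
                       (0,0)&\text{otherwise.}\end{cases}
\]
Write $\tau[U,V]$ for the translated iteration, and
$p^*=\langle\va,\vb\rangle$. Each $\tau_i$ depends only on $(\va,U)$ or only
on $(\vb,V)$. The answer to a query depends on $U$ and $V$ only through the
membership of one element $p$, determined by the argument. We say that the
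query \newterm{inspects} $p$.

If $U\cap V=\set{p^*}$, then $\sigma$ is a $T$-step iteration. Indeed, $gf$
takes any pair to some $(\ell,p)$ within $\ell$ applications. If $p=p^*$ this
pair is fixed. Otherwise it goes to $(0,0)$, and from there to $(\ell,p^*)$ in
$\ell$ more. So $(gf)^{2\ell+1}$ is constant, and hence so is
$\sigma^{4\ell+4}$. Define the \newterm{answer} of $y\in Y$ to be the field
element in the pair encoded by $\pi(y)$.

Now choose $\va$, $\vb$ and $p'\in\FF$ uniformly, and put each element in
$U$, and in $V$, with probability $\delta=q^{-2/3}$, all independently. Then
$U$ and $V$ are disjoint with probability at least $1-q^{-1/3}$. Let
\[
   \tau'=\tau\bigl[U\cup\set{p^*,p'},\,V\cup\set{p^*,p'}\bigr].
\]
The use of sparse independent sets comes from the disjointness bound of
Babai, Frankl and Simon~\cite{BabaiFranklSimon86}.

\begin{lemma}\label{lem:unnoticed}
With probability $1-o(1)$, every fixed point of $\tau'$ has answer $p^*$.
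\end{lemma}
\begin{proof}
Fix $\va$ and $\vb$, and let $\Pi$ be the deletion sequence of
$\tau[U\cup\set{p^*},V\cup\set{p^*}]$. It takes at most $(N+1)^N$ values.
Whether a pair $(i,a)$ can be deleted from a given box depends only on
$\tau_i$. Hence each event $\Pi=C$ is the intersection of an event about $U$
and an event about $V$.

Call $C$ good if it leaves a single point, with answer $p^*$. By
Lemma~\ref{lem:delete}, $\Pi$ is good whenever $U$ and $V$ are disjoint.
Given $p'=p$, the deletion sequence of $\tau'$ is distributed as $\Pi$
conditioned on $p\in U\cap V$. It therefore equals $C$ with probability
$\Pr[C]\,\rho\rho'$, where
\[
 \rho=\Pr[C\mid p\in U]/\Pr[C],\qquad \rho'=\Pr[C\mid p\in V]/\Pr[C].
\]
We have $\rho\rho'\ge1-(1-\rho)_+-(1-\rho')_+$. The sum
$\sum_C\Pr[C](1-\rho)_+$ is the total variation distance between the law of
$\Pi$ and its law given $p\in U$. By Pinsker's inequality it is at most
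$\sqrt{I_p/(2\delta)}$, where $I_p$ is the mutual information, in nats,
between $\Pi$ and $\mathbf 1_{p\in U}$. These indicators are independent, so
$\sum_pI_p\le N\ln(N+1)$. The same holds for $V$. Averaging over $p$, the
deletion sequence of $\tau'$ is good with probability at least
\[
   1-q^{-1/3}-2\sqrt{\frac{N\ln(N+1)}{2\delta q}}=1-o(1).
\]
The first part of Lemma~\ref{lem:delete} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:false}
With probability $1-o(1)$, some fixed point of $\tau'$ has answer $p'$.
\end{lemma}
\begin{proof}
A rectangle is a set $\mathcal R=\mathcal A\times\mathcal B$ of pairs
$(\va,\vb)$. For any rectangle and any $p$,
\begin{equation}\label{eq:lindsey}
  \bigl|\Pr[\mathcal R\text{ and }p^*=p]-\Pr[\mathcal R]/q\bigr|\le q^{-\ell/2}.
\end{equation}
This is Lindsey's lemma (see~\cite{ChorGoldreich88}): expand the condition
$p^*=p$ in additive characters $\chi$, and note that for nontrivial $\chi$ the
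matrix $\chi(\langle\va,\vb\rangle)$ has operator norm $q^{\ell/2}$.

Fix $p'$ and disjoint $U$ and $V$, and let
$\tau''=\tau[U\cup\set{p'},V\cup\set{p'}]$. Let $Z_p(\va,\vb)$ count the fixed
points $y$ of $\tau''$ that have answer $p'$, and for which the computation
of $\tau''(y)$ does not inspect $p$. If $Z_{p^*}\ge1$, then such a point is
also fixed by $\tau'$.

The pairs $(\va,\vb)$ for which a given $y$ is counted form a rectangle.
So $G_p=Z_p-\binom{Z_p}{2}$ is a signed sum of at most $|Y|^2$ indicators of
rectangles, and $G_p\le\mathbf 1_{Z_p\ge1}$. When $p^*=p'$, the map $\tau''$
translates a $T$-step iteration. It then has exactly one fixed point, whose
answer is $p'$, and so $\sum_pG_p\ge q-N$. By~\eqref{eq:lindsey},
\begin{align*}
 \Pr[Z_{p^*}\ge1]
  &\ge\sum_p\EE\bigl[G_p\mathbf 1_{p^*=p}\bigr]
   \ge\sum_p\EE\bigl[G_p\mathbf 1_{p^*=p'}\bigr]-2|Y|^2q^{1-\ell/2}\\
  &\ge(q-N)\bigl(q^{-1}-q^{-\ell/2}\bigr)-2|Y|^2q^{1-\ell/2}.
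\end{align*}
This is $1-o(1)$ by~\eqref{eq:sizes}.
\end{proof}

Since $p'=p^*$ with probability only $1/q$, the two lemmas contradict each
other for small $\varepsilon$. This proves Theorem~\ref{thm:all}.

\subsection{Self-aware executions}
\label{ssec:aware}

A self-aware processor can make an irreversible change to its state, so
Lemma~\ref{lem:delete} no longer applies. Its replacement is a tree of boxes.
The cells of the partitions below, together with the single points, are the
balls of an ultrametric on $Y$.

\begin{lemma}\label{lem:tree}
Suppose that all self-aware executions of $\tau$ converge in $R$ rounds. Then
there are partitions $P_0=\set{Y},P_1,\dots,P_{R+1}$ of $Y$ into boxes, each
refining the last, with the following properties.
\begin{enumerate}
\item For $r\le R$ and $B\in P_r$, there are maps
 $h_i:B_i\to\set{1,\dots,|Y_i|}$ whose joint level sets are the cells of
 $P_{r+1}$ inside $B$. If $y$ and $\tau(y)$ are in $B$, then
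 $h_i(\tau_i(y))\ge h_i(y_i)$ for all $i$.
\item If $y$ is not a fixed point, then $y$ and $\tau(y)$ lie in different
 cells of $P_{R+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $B\in P_r$, form a directed graph on $B_i$, with an arc from $y_i$ to
$\tau_i(y)$ whenever $y\in B$ and $\tau_i(y)\in B_i$. Let $h_i$ number its
strongly connected components in topological order. This defines $P_{r+1}$,
and gives the first property.

Suppose that $y$ and $\tau(y)$ lie in the same cells
$B^0\supseteq\dots\supseteq B^{R+1}$. For $r\ge1$, the set $B^r_i$ is a strong
component of the graph on $B^{r-1}_i$. It contains the arc from $y_i$ to
$\tau_i(y)$, so there is a closed walk of positive length from $y_i$ through
all of its vertices. Take a history that contains all of $Y$ and ends at $y$.
In round $r\le R+1$, let the processors take turns to follow these walks. The
values they need from other processors belong to $B^{r-1}$, so they occurred
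in the previous round or the history. Afterwards, continue synchronously.
This execution is self-aware, and so is constant from the end of round $R$.
Hence $B^{R+1}=\set{y}$, and $\tau(y)=y$.
\end{proof}

We will apply $\tau$ repeatedly, and from time to time replace the
configuration by a coordinatewise random mixture of earlier ones.
Lemma~\ref{lem:tree} implies that mixing cannot prevent convergence, so some
computed value must survive it. We arrange for this to happen at many time
scales at once, and show that each scale takes up its own share of the memory.
Incompressible chains were used in a related way by Frank and
Ammer~\cite{FrankAmmer17} for reversible computation. The storage needed to
decode from a mixture of versions was studied by Wang and
Cadambe~\cite{WangCadambe18}.

\paragraph{Parameters.}
Put $n=ks$ and $c=m/s\ge1$, so that a configuration has at most $cn$ bits.
We may assume that $T$ is large and $c\le\log T$, since otherwise the theorem
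holds for small $\varepsilon$. Let
\[
 b=8\lceil\log T\rceil,\qquad
 L=\left\lfloor\frac{\log(T-1)}{\log(b+1)}\right\rfloor,\qquad
 H=(b+1)^L.
\]
We will prove that $L\le5c$, which gives the theorem. Let
\[
 \Lambda=\Bigl((b+1)\bigl(N(2H)^L\bigr)^{R+1}\Bigr)^L,\qquad
 \theta=\lceil C\log\Lambda\rceil,
\]
where $C$ is a large absolute constant. Then $\theta=O(sR\log^3k)$. Since
$k\ge(RT)^3$,
\begin{equation}\label{eq:small}
   T^2\theta=o(n).
\end{equation}
Here and below, $o(\cdot)$ is as $T\to\infty$, uniformly in the other
parameters. Each logarithmic error from (K1) or (K2) will be $O(\theta)$.

For distinct points $X_1,\dots,X_{H+1}$ of $Q^k$, let $\sigma$ send $X_v$ to
$X_{v+1}$ for $v\le H$, fix $X_{H+1}$, and send everything else to $X_1$.
This is a $T$-step iteration. We call the indices $v$ \newterm{levels}, and
write $X_{<v}$ for $(X_1,\dots,X_{v-1})$.

\paragraph{The mixing procedure.}
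The interval $\set{1,\dots,H}$ is the \newterm{block} of height $L$. A block
$I$ of height $j\ge1$ is divided into consecutive blocks $J_0,\dots,J_b$, of
equal size and of height $j-1$.

A \newterm{family} is a list of configurations with positive weights that sum
to one. A \newterm{mix} of a family is a random configuration, in which each
coordinate is copied from a member chosen independently according to the
weights.

The following recursive procedure maintains a current configuration. A call on
a block returns a family whose last member is the current configuration. The
tests use complexities $K_j$ that are defined afterwards.

A call on $\set{t}$ is a \newterm{step}. It replaces the current
configuration $y$ by $\tau(y)$, and returns this as a family of one member.
In computing $\tau(y)$, it answers queries as if $\sigma$ sent $X_u$ to
$X_{u+1}$ for $u<t$, and everything else to $X_1$. The step \newterm{fails} if
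some query is at a point $X_v$ with $v\ge t$, or if $\pi(y)=X_{H+1}$. The
procedure does not detect failure. A step that does not fail applies the true
$\tau$ to a configuration that is not a fixed point.

A call on a block $I$ of height $j\ge1$ repeats the following \newterm{pass}.
\begin{enumerate}
\item Call $J_0$, obtaining a family $F_0$ with last member $y_0$.
\item \emph{First test.} If $K_j(X_v\mid y_0,X_{<v})\le\theta$ for some
 $v\in I\setminus J_0$, return $F_0$. This is an \newterm{early} return.
\item Call $J_1,\dots,J_b$ in turn, obtaining $F_1,\dots,F_b$. Let $F$ be
 their concatenation, with the weights divided by $b$.
\item \emph{Second test.} Say that a configuration $z$ \newterm{reveals}
 $v\in I$ if $K_j(X_v\mid z,X_{<u})\le\theta$, where $u=\min(v,\min J_1)$.
 If a mix of $F$ reveals some level with probability more than $1/(2H)$,
 return $F$. This is a \newterm{late} return.
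\item Replace the current configuration by a mix of $F$, conditioned on
 revealing no level, and start another pass.
\end{enumerate}
Every weight that occurs is a power of $1/b$, and is at least $1/H$. A call on
$I$ uses only its starting configuration, its random choices, and the $X_u$
with $u\le\max I$.

Let $A_j$ be a string that describes the parameters, the translation, a fixed
initial configuration, and the tests of all heights below $j$. The tests and
the relation `reveals' are given as finite tables covering every choice of
$X$, so $A_j$ does not depend on $X$. Define
$K_j(x\mid w)=K(x\mid w,A_j)$, by induction on $j$. Calls of height below $j$
can be simulated given $A_j$.

From now on $K$ means $K_{L+1}$, so that $K\le K_j+O(\log L)$ for all $j$. Fix
$X$ with $K(X_1,\dots,X_{H+1})\ge(H+1)n$. For a string $W$ and an interval $I$
of levels, put
\[
   D(W,I)=\sum_{v\in I}\bigl(n-K(X_v\mid W,X_{<v})\bigr)_+ .
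\]
This measures what $W$ knows about the levels in $I$. By (K1) and (K2), it
equals $n|I|-K((X_v)_{v\in I}\mid W,X_{<\min I})$ up to $O(T\theta)$. So for
any configuration $y$,
\begin{equation}\label{eq:def}
  D(\emptyset,I)=o(n),\qquad D((W,y),I)\le D(W,I)+cn+o(n).
\end{equation}
In particular, the $X_v$ are distinct. We run the procedure on the block of
height $L$, from the fixed initial configuration.

\begin{lemma}\label{lem:time}
The expected number of steps until the procedure returns or a step fails is
at most $\Lambda$.
\end{lemma}
\begin{proof}
Stop at the first failure. We show, by induction on height, that a call makes
at most $(N/p)^{R+1}$ passes in expectation, where $p=(2H)^{-L}$. This
suffices, because a pass makes at most $b+1$ calls. By induction, each pass
ends almost surely.

Consider the start of a pass, with configuration $y$. Count the passes begun
until the call returns, a step fails, or the current configuration leaves the
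cell of $P_r$ containing $y$. Let $E_r$ be the largest expectation of this
count over all $y$. By Lemma~\ref{lem:tree}, $E_{R+1}\le1$. We claim that
$E_r\le(N/p)E_{r+1}$, which gives the required bound on $E_0$.

Let $B\in P_r$ contain $y$, and consider the time before $B$ is left. No step
decreases any $h_i$. A mix at the end of a pass, of any height, copies its
coordinates from configurations produced in that pass. So throughout any
pass, and after its mix, each $h_i$ is at least what it was at the start of
that pass.

After at most $E_{r+1}$ passes in expectation, either the count ends or the
cell of $P_{r+1}$ is left. In the latter case some $h_i$ has increased. This
increase can be lost only in the mix that ends a pass already in progress,
and there are at most $L$ such passes. Each of these mixes copies coordinate
$i$ from the current configuration with probability at least
$1/H-1/(2H)$. So with probability at least $p$, either the count ends or the
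next pass of our call starts with a larger value of $\sum_ih_i$. That sum lies
between $1$ and $N$, and never decreases from one pass to the next. Hence at
most $N/p$ such trials are needed in expectation.
\end{proof}

Attach a string to each call, its \newterm{context}. The outermost call has
empty context. In a pass of a call with context $W$, the call on $J_0$ has
context $W$, and the call on $J_r$ for $r\ge1$ has context
$(W,y_0,F_1,\dots,F_{r-1})$.

\begin{lemma}\label{lem:run}
Some run of the procedure returns and has the following property. Suppose that
a call on $J$ starts from $y$ and returns $F$, that $W$ is either empty or the
context of this call, and that $v>\max J$. Then
\begin{equation}\label{eq:conserve}
   K(X_v\mid W,F,X_{<v})\ge K(X_v\mid W,y,X_{<v})-\theta .
\end{equation}
\end{lemma}
\begin{proof}
With probability at least $1/2$, the procedure returns or fails within
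$2\Lambda$ steps. We show that a failure or a violation
of~\eqref{eq:conserve} in that time has probability
$\Lambda^{O(1)}2^{-\theta}$. This is below $1/2$ when $C$ is large.

The family $F$ is produced by a randomized algorithm from $y$, $J$, $X_{<v}$
and $A_{L+1}$. By (K3) and Markov's inequality, each instance
of~\eqref{eq:conserve} is violated with probability $H^{O(1)}2^{-\theta}$,
given everything before the call. There are $\Lambda^{O(1)}$ instances.

Now suppose that a step at level $t$ fails because of $X_v$, where $v\ge t$.
Consider the latest earlier test made by a call whose block contains $v$. Let
that block be $I$, of height $j$.

The procedure can go from a step at a level $\ge v$ to a later one at a level
$\le v$ only by starting a new pass of a block that contains $v$. This
requires a test by that block. Hence all steps and tests between the test in
question and the failing step belong to blocks lying wholly below $v$. For the
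same reason, the call on $I$ has not returned. There are two cases.
\begin{itemize}
\item It was a first test. Then $t$, and hence $v$, lies in $I\setminus J_0$,
 so $K_j(X_v\mid y_0,X_{<v})>\theta$.
\item It was a second test, followed by a mix $z$. Then $t\in J_0$, and
 $K_j(X_v\mid z,X_{<u})>\theta$ with $u=\min(v,\min J_1)$.
\end{itemize}
In both cases, the conditioning data and $A_j$ suffice to simulate the
procedure from the tested configuration up to the failing step. An algorithm
can then output $X_v$ by guessing $I$, the case, the number of steps, the
failing processor $i$ and the position of its query. When $t=v$ it also
guesses the $s$ bits of $X_v$ belonging to processor $i$, in order to answer
earlier queries. There are $\Lambda^{O(1)}$ possible guesses. By (K3), for
each test and each $v$, such a failure has probability
$\Lambda^{O(1)}2^{-\theta}$.

If there is no such test, as is always so for $v=H+1$, simulate from the
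beginning and output either a query or $\pi(y)$. The same bound follows,
because $K(X_v\mid X_{<v})\ge n-o(n)>\theta$. Summing over tests and levels
completes the proof.
\end{proof}

Fix such a run. Its calls give a tree rooted at the outermost call, in which
we keep only last passes. A call that returns early has one child, its last
call on $J_0$. A call that returns late has $b$ children, its last calls on
$J_1,\dots,J_b$. We name the calls in this tree by their blocks. Every path
from the root to a leaf has $L$ internal nodes, and we count the early and
late ones separately.

\begin{lemma}\label{lem:early}
Every path from the root to a leaf has at most $2c$ early returns.
\end{lemma}
\begin{proof}
Let $w$ be the configuration returned by the leaf. An early return at $I$
supplies a level $v\in I\setminus J_0$ with
$K(X_v\mid y_0,X_{<v})=O(\theta)$. The path continues into $J_0$, so different
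early returns supply different levels.

The configuration $y_0$ is obtained from $w$ by at most $bL$ successive calls
on blocks inside $J_0$, namely the later siblings of nodes on the path.
Applying~\eqref{eq:conserve} to each, with $W$ empty, gives
$K(X_v\mid w,X_{<v})=O(bL\theta)=o(n)$. So each early return contributes
$n-o(n)$ to $D(w,\set{1,\dots,H})$. By~\eqref{eq:def}, the total is at most
$cn+o(n)$.
\end{proof}

\begin{lemma}\label{lem:late}
Some path from the root to a leaf has at most $3c$ late returns.
\end{lemma}
\begin{proof}
For a node $I$ with context $W_I$, let $z$ be a mix of the family it returns,
and put
\[
  e(I)=\EE\,K(z\mid W_I,X_{<\min I}),\qquad
  D(I)=D(W_I,I),\qquad \Phi(I)=e(I)+2D(I).
\]
Then $\Phi\ge0$ everywhere, and $\Phi\le cn+o(n)$ at the root. At an early
return, $e(J_0)=e(I)$ and $D(J_0)\le D(I)$. It is therefore enough to show
that a late return has a child with $\Phi(J_r)\le\Phi(I)-n/2$.

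At a late return, some $v\in I$ is revealed with probability more than
$1/(2H^2)$. Let $u=\min(v,\min J_1)$. The coordinates of $z$ are independent,
and changing one of them changes $K(X_v\mid z,X_{<u})$ by at most some
$m'=O(m+\log k)$. By McDiarmid's inequality~\cite{McDiarmid89}, this quantity
falls $\lambda$ below its mean with probability at most
$\exp(-2\lambda^2/(km'^2))$. Hence
\[
  \EE\,K(X_v\mid z,X_{<u})=O\bigl(\theta+m'\sqrt{k\log T}\bigr)=o(n).
\]
Write $S=(W_I,X_{<u})$. Since $\min I\le u\le v$, expanding $K(z,X_v\mid S)$
in both orders by (K2) gives
\begin{equation}\label{eq:gain}
\begin{split}
  e(I)&\ge K(X_v\mid S)+\EE\,K(z\mid S,X_v)-o(n)\\
      &\ge n-D(I)+\EE\,K(z\mid S,X_v)-o(n).
\end{split}
\end{equation}

Next take independent mixes $z_1,\dots,z_b$ of $F_1,\dots,F_b$, and write them
as the rows of a table. Rotate each of its $k$ columns by an independent
uniform amount. Every row of the new table is distributed as $z$, and the old
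table can be recovered from the new one and the rotations. Therefore
\begin{align*}
 b\,\EE\,K(z\mid S,X_v)
   &\ge\EE\,K(z_1,\dots,z_b\mid S)-n-k\lceil\log b\rceil-o(n)\\
   &\ge\sum_{r=1}^b\EE\,K(z_r\mid S,z_1,\dots,z_{r-1})
        -n-k\lceil\log b\rceil-o(n).
\end{align*}
The data $(S,z_1,\dots,z_{r-1})$ can be sampled from $W_{J_r}$,
$X_{<\min J_r}$ and $u$, independently of $z_r$. By (K3), term $r$ of the sum
is at least $e(J_r)-O(\theta)$. Dividing by $b$ and
substituting in~\eqref{eq:gain},
\begin{equation}\label{eq:e}
   \frac1b\sum_{r=1}^be(J_r)\le e(I)-n+D(I)+o(n).
\end{equation}

Finally, for $r\ge1$ the context of $J_r$ includes its starting configuration.
Applying~\eqref{eq:conserve} to $J_1,\dots,J_{r-1}$, with their contexts,
gives $D(J_r)\le D((W_I,y_0),J_r)+O(b\theta|J_r|)$. By~\eqref{eq:small}
and~\eqref{eq:def},
\begin{equation}\label{eq:D}
   \sum_{r=1}^bD(J_r)\le D(I)+cn+o(n).
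\end{equation}
As $b\ge8c$, inequalities~\eqref{eq:e} and~\eqref{eq:D} show that the average
of $\Phi(J_r)$ is at most $\Phi(I)-3n/4+o(n)$.
\end{proof}

Lemmas~\ref{lem:early} and~\ref{lem:late} give $L\le5c$, which proves
Theorem~\ref{thm:aware}.

\section{Sharpness of the bounds}
\label{sec:upper}

We now give translations that match Theorem~\ref{thm:all} up to a constant
factor, and Theorem~\ref{thm:aware} up to a factor $O(\log\log T)$.

\subsection{Storing the run or the state}

\begin{theorem}\label{thm:trivial}
There is a translation of width $s\min(2k,T)$ that is correct for all
executions.
\end{theorem}
\begin{proof}
The first construction is the rollback compiler~\cite{AwerbuchVarghese91}.
Each processor has $T$ registers, and outputs the last. Processor $i$ sets its
first register to $\sigma_i(0)$, and register $v+1$ to $\sigma_i$ of the
values it reads in the registers numbered $v$. By induction, register $v$ is
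eventually always $\sigma^v(0)_i$.

In the second, each processor holds a pair $(x,x')\in Q^k\times Q^k$, and
processor $i$ outputs $x_i$. Processor $i>1$ copies the pair of processor
$i-1$ and replaces $x'_i$ by $\sigma_i(x)$. Processor $1$ reads $(x,x')$ from
processor $k$, and writes $(x',(\sigma_1(x'),0,\dots,0))$. Each value written
is a function of one earlier value, and a circuit of the ring applies
$\sigma$ once. Every sufficiently late value has made more than $T+1$
circuits, so it is independent of the history, and its first entry is the
fixed point.
\end{proof}

\subsection{Storing checkpoints}

The next construction spaces its checkpoints geometrically, as in Bennett's
reversible simulation~\cite{Bennett89}. It keeps them on both sides of the
current position, so that a processor sent backward by a stale value does not
lose all its progress.

\begin{theorem}\label{thm:check}
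For $T\ge2$ there is a translation of width $O(s\log T)$ that is correct for
self-aware executions, and for which these converge in $O(T^2)$ rounds.
\end{theorem}
\begin{proof}
In this proof, $H$ is the power of two with $2T\le H<4T$. The correct value
for level $u$ at processor $i$ is $\sigma^{\lceil u/2\rceil}(0)_i$. For
$1\le u\le H$, let $\lambda(u)$ be the largest power of two dividing $u$, and
call $\set{u-\lambda(u)+1,\dots,u+\lambda(u)}$ the \newterm{window} of $u$.

A state is a set of \newterm{held} levels, with a value in $Q$ for each.
Level $0$ is always held, with value $0$. The windows of the other held levels
must have a common point, and if $u>0$ is held then so is $u-\lambda(u)$.
Distinct levels with the same $\lambda$ have disjoint windows, so a state
takes $O(s\log T)$ bits. The output is the value at level $H$, or $0$ if there
is none.

To update, processor $i$ finds the largest level $u$ held in all the states it
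reads, including its own. Its \newterm{address} is $a=u+1$. It discards every
level whose window does not contain $a$. Let $x$ be the vector of values read
at level $u$.
\begin{itemize}
\item If $a\le H$ is odd, it writes $\sigma_i(x)$ at level $a$, and also at
      level $a+1$ if that is held.
\item If $a\le H$ is even, it writes $x_i$ at level $a$.
\item If $a=H+1$ and $\sigma_i(x)\ne x_i$, it \newterm{resets}, discarding all
      positive levels.
\end{itemize}
The result is a valid state. The window of $v$ lies inside that of
$v-\lambda(v)$ when the latter is positive, and $a-\lambda(a)$ is obtained
from $u$ by clearing its trailing ones.

\emph{Progress.} Suppose that, in consecutive rounds, all addresses lie in an
interval $\set{d+1,\dots,d+2^j}\subseteq\set{1,\dots,H}$, where $2^j$ divides
$d$. We claim that there are at most $5\cdot2^j-3$ such rounds. If $j=0$, all
processors hold level $d+1$ after one round, and would use a larger address in
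the third. For $j>0$, the interval is the window of $u=d+2^{j-1}$, so nobody
discards $u$. A processor that lacks $u$ lacks every level in $[u,d+2^j)$.
So from the second round until everybody holds $u$, all addresses are in the
lower half of the interval. From two rounds after that, all are in the upper
half. The claim follows by induction.

\emph{Rounds without resets.} Level $H$ is discarded only by a reset. By the
claim, after $O(H)$ rounds without a reset everybody holds it. A constant
number of rounds later, it is the only positive level held, its values are no
longer changing, and each processor has checked them against $\sigma_i$. If
there is still no reset, the execution has converged, and its output is the
fixed point of $\sigma$.

\emph{Rounds with resets.} By the claim, a processor that resets regains level
$H$ within $O(H)$ rounds. On the way it uses every address up to $H$, so for
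each odd level it reads a state of every processor holding that level.
Together with the previous paragraph, this shows that until convergence each
processor holds each odd level at least once every $O(H)$ rounds. It cannot
hold two odd levels at once, and $H\ge4$. So it also writes each odd level at
least once every $O(H)$ rounds.

Suppose that from some round onward all values at levels up to $2v$ are
correct. From the next round, all writes at level $2v+1$ are correct. After a
processor has made one, its levels $2v+1$ and $2v+2$ are correct whenever they
are held. Hence within $O(H^2)$ rounds, either the execution has converged or
all values are correct. In the latter case resets cease, since
$\sigma^{H/2}(0)$ is the fixed point, and convergence follows in $O(H)$ more
rounds.
\end{proof}

With this number of rounds, the hypothesis of Theorem~\ref{thm:aware} holds
once $k$ exceeds a constant multiple of $T^9$.

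\section{Application to ultrametric contractions}
\label{sec:ultra}

A \newterm{product ultrametric} on $Y$ has the form
$d(y,y')=\max_id_i(y_i,y'_i)$, where each $d_i$ is an ultrametric on $Y_i$.
Say that $\tau$ \newterm{contracts to} a fixed point $y^*$ if
$d(\tau(y),y^*)<d(y,y^*)$ for all $y\ne y^*$. Strict contractions have this
property. It is the property from which nested boxes are obtained
in~\cite{Gurney17}, and it is one of the later metric conditions of Daggitt,
Zmigrod and Griffin~\cite{DaggittZmigrodGriffin20}.

\begin{theorem}
Consider translations such that, for every $T$-step iteration $\sigma$, the
map $\tau$ contracts in some product ultrametric to a point whose output is
the fixed point of $\sigma$. The ultrametric may depend on $\sigma$. The least
width of such a translation is $\Theta(s\min(k,T))$.
\end{theorem}
\begin{proof}
Balls about $y^*$ are boxes. So once all values being read come from one such
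ball, all values written belong to a smaller one, or to $y^*$ itself. There
are finitely many balls, so all executions converge to $y^*$, and
Theorem~\ref{thm:all} applies.

Conversely, take the translation of Theorem~\ref{thm:trivial}. By
Lemma~\ref{lem:delete}, its deletion sequence leaves only the fixed point
$y^*$. Give the coordinates of $y^*$ rank zero, and give the deleted values
positive ranks that decrease in order of deletion. For $a\ne a'$, let
$d_i(a,a')$ be the larger of their ranks. This is an ultrametric. If the
largest rank in $y$ is $\rho>0$, then $y$ was still in the box each time a
value of rank at least $\rho$ was chosen for deletion. No such value can
occur in $\tau(y)$, so $\tau$ contracts to $y^*$.
\end{proof}

For $T\le k$, a translation justified by a product ultrametric must therefore
multiply the space by $\Omega(T)$, although self-aware processors need only a
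factor $O(\log T)$.

\section{Conclusion}
\label{sec:conclusion}

Every $T$-step iteration can be made asynchronous on its original processors,
at a cost in memory that depends on whether those processors can trust their
own state. If they cannot, the overhead of a general translation is
$\Theta(\min(k,T))$. If they can, it is $O(\log T)$, and it is
$\Omega(\log T/\log\log T)$ under the hypotheses of Theorem~\ref{thm:aware}.

We have not closed the gap of $\log\log T$, or removed the dependence of that
theorem on the number of rounds. Both lower bounds use arbitrary initial
histories, subroutine access to $\sigma$, and components that depend on many
others. It remains to be seen what the cost is on sparse networks, and for
particular families such as routing iterations with conflicting policies.

\end{document}
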